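\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\fP}{f_P^*}

\title{An Elementary Proof of Sobolev Norm Learning Rates\\ for Regularized Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Steinwart established learning rates for kernel-based regularized least-squares in a scale of norms between $L_2$ and the hypothesis space, for regression functions that may lie outside this space. Their proof relies on Bernstein inequalities for random operators and for random vectors in a Hilbert space. We give a short proof of the full theorem that needs neither. The main step is to bound a population norm by its empirical counterpart. We obtain this bound by applying one convexity inequality twice to an operator version of Pascal's triangle. Apart from the spectral theorem, which is needed to state the result, the proof uses only basic Hilbert space geometry and the inequalities of Jensen and Markov.
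\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=((x_i,y_i))_{i=1}^n$ consist of independent draws from a distribution $P$ on $X\times\R$, and let $H$ be a reproducing kernel Hilbert space (RKHS) on $X$. For $\lambda>0$, the regularized least-squares predictor
\begin{equation}\label{eq:svm}
f_{D,\lambda}:=\operatorname*{arg\,min}_{f\in H}\Bigl\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2\Bigr\}
\end{equation}
estimates the regression function $\fP(x):=\int y\,P(\mathrm dy|x)$. The main theorem of Fischer and Steinwart \cite{FS} bounds the error of this estimate in a whole scale of norms. For Sobolev RKHSs these are fractional Sobolev norms. The theorem includes the hard learning scenario $\fP\notin H$, where an embedding property of $H$ permits regularization parameters far below $1/n$.

The difficulty is to show that, even for such small $\lambda$, a function that is small on the sample is small in $L_2$, up to the penalty term. In \cite{FS} this is deduced from a Bernstein inequality for operators \cite{Mi}, whose proof rests on Lieb's concavity theorem, see \cite{Tr}. The later extensions \cite{ZLL,LMMG} are based on the same integral operator technique. Mourtada and Rosasco \cite{MR} found an elementary analysis of \eqref{eq:svm}, but it concerns the expected $L_2$-error and deteriorates for $\lambda\ll1/n$.

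In this note we prove the theorem of \cite{FS} from first principles, with the same parameter ranges, rates, and confidence level. We work throughout with the norm $(\|f\|_{L_2}^2+\lambda\|f\|_H^2)^{1/2}$ on $H$, and we proceed in two steps. First, we show that with high probability this norm is at most four times its empirical version. This takes a telescoping sum and an induction on second moments, and it is the new part of the argument. Second, we test the optimality condition of \eqref{eq:svm} against the difference between $f_{D,\lambda}$ and a truncated eigenfunction expansion of $\fP$. The resulting terms are handled by scalar estimates. No operator is inverted, and no trace inequality or covering argument is used.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:res} states the theorem. Section~\ref{sec:comp} relates the proof to earlier ones and credits the ideas it borrows. The proof is given in Section~\ref{sec:proof}, and two short tail bounds are proved in Appendix~\ref{sec:apx}.

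\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a measurable space and $H$ is a separable RKHS on $X$ whose kernel is bounded and measurable. The distribution $P$ satisfies $\int y^2\dd P<\infty$. We write $\nu$ for its marginal on $X$ and $\delta:=\frac1n\sum_i\delta_{x_i}$ for the empirical marginal. Functions and their $\nu$-equivalence classes are denoted by the same symbol.

Let $H_0\subseteq H$ be the subspace of functions that vanish $\nu$-almost everywhere. By the spectral theorem, see \cite[Lemma~2.12]{SS}, there are finitely or countably many numbers $\mu_1\ge\mu_2\ge\dots>0$ and functions $e_j\in H$ such that $(e_j)$ is orthonormal in $L_2(\nu)$ and $(\mu_j^{1/2}e_j)$ is an orthonormal basis (ONB) of $H_0^\perp$. We put $\hat f_j:=\langle f,e_j\rangle_{L_2(\nu)}$. For $s\ge0$, the \emph{power space} $[H]_\nu^s$ consists of those $f$ in the $L_2(\nu)$-closed span of $(e_j)$ for which
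\[
\|f\|_s^2:=\sum_j\mu_j^{-s}\hat f_j^{\,2}<\infty .
\]
In particular, $\|\cdot\|_0$ is the $L_2(\nu)$-norm. Expanding the $H_0^\perp$-component of $f\in H$ in the above ONB shows that $f\in[H]_\nu^1$ and
\begin{equation}\label{eq:spectral}
\|f\|_1\le\|f\|_H,\qquad \langle f,e_j\rangle_H=\hat f_j/\mu_j .
\end{equation}
Finally, the \emph{effective dimension} is $\cN(\lambda):=\sum_j\mu_j/(\mu_j+\lambda)$.

\section{Main Results}\label{sec:res}

We use the assumptions of \cite{FS}, with parameters $0<p\le\alpha\le1$ and $0<\beta\le2$ and constants $A,B,C,\sigma,L>0$. The \emph{eigenvalue decay} and the \emph{embedding property} concern $H$ and $\nu$:
\begin{gather}
\mu_j\le Cj^{-1/p}\quad\text{for all }j,\tag{EVD}\label{EVD}\\
\|f\|_{L_\infty(\nu)}\le A\|f\|_\alpha\quad\text{for all }f\in[H]_\nu^\alpha.\tag{EMB}\label{EMB}
\end{gather}
The \emph{source condition} and the \emph{moment condition} concern the outputs:
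\begin{gather}
\fP\in[H]_\nu^\beta\quad\text{and}\quad\|\fP\|_\beta\le B,\tag{SRC}\label{SRC}\\
\int_\R|y-\fP(x)|^m\,P(\mathrm dy|x)\le\tfrac12\,m!\,\sigma^2L^{m-2}
\quad\text{for all }m\ge2\text{ and }\nu\text{-a.a. }x.\tag{MOM}\label{MOM}
\end{gather}
The following is Theorem~3.1 in the arXiv version of \cite{FS}.

\begin{thm}[$\gamma$-Learning Rates]\label{thm:main}
In the setting of Section~\ref{sec:pre}, assume \eqref{EVD}, \eqref{EMB}, \eqref{SRC}, \eqref{MOM}, and $\|\fP\|_{L_\infty(\nu)}\le B_\infty$. Choose
\begin{enumerate}
\item $\lambda_n\asymp(\log^r(n)/n)^{1/\alpha}$ for some $r>1$, if $\beta+p\le\alpha$;
\item $\lambda_n\asymp n^{-1/(\beta+p)}$, if $\beta+p>\alpha$.
\end{enumerate}
Let $0\le\gamma\le1$ and $\gamma<\beta$. Then there is a constant $K$, independent of $n$ and $\tau$, such that for every $\tau\ge1$ and all sufficiently large $n$,
\[
\|f_{D,\lambda_n}-\fP\|_\gamma^2\le\tau^2K\lambda_n^{\beta-\gamma}
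\]
holds with $P^n$-probability at least $1-4e^{-\tau}$. Thus the rate is $(\log^r(n)/n)^{(\beta-\gamma)/\alpha}$ in case~(i) and $n^{-(\beta-\gamma)/(\beta+p)}$ in case~(ii).
\end{thm}

We derive this from an explicit finite sample bound, Theorem~\ref{thm:finite}. The constant $K$ depends only on $(\lambda_n)$ and on the parameters and constants in the assumptions. The threshold for $n$ depends only on $\tau$, $A$, $\alpha$, and $(\lambda_n)$. A single event serves for all $\gamma$. The upper rates in $L_\infty$- and Besov norms in \cite{FS} are corollaries of Theorem~\ref{thm:main}. The minimax lower rates there are a separate result, which we do not revisit.

Zhang, Li, and Lin \cite{ZLL} removed the boundedness of $\fP$ by means of an $L_q$-embedding theorem for the power spaces. In our approach one more application of Markov's inequality suffices.

\begin{rem}[Unbounded Regression Functions]\label{rem:unbounded}
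Theorem~\ref{thm:main} remains true without the assumption $\|\fP\|_{L_\infty(\nu)}\le B_\infty$. The threshold for $n$ may then be larger and depend on $\beta$.
\end{rem}

\section{Comparison}\label{sec:comp}

Table~\ref{tab:comp} lists what replaces each part of the original proof. We now discuss the closest earlier arguments.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.9cm}|p{5.6cm}|p{5.3cm}}
\emph{Task}&\emph{Fischer and Steinwart \cite{FS}}&\emph{This note}\\\hline\hline
Random design&operator Bernstein inequality (cited) and a Neumann series&Pascal's rule and second moments\\\hline
Error decomposition&factorization into resolvents&one test of the optimality condition\\\hline
Approximation&regularized population predictor&truncated expansion\\\hline
Noise and residual&Hilbert space Bernstein inequality (cited) and joint moment bounds&two scalar moment generating functions\\\hline
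Cases (i) and (ii)&separate exponent calculations&one bound for both
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:comp}
\end{table}

\textbf{Integral operator techniques.} The proof in \cite{FS} refines the method of Smale and Zhou \cite{SZ} and Caponnetto and De Vito \cite{CD}. We keep its key observation that \eqref{EMB} bounds the regularized kernel by a multiple of $\lambda^{-\alpha}$. Lemma~\ref{lem:norm} reproves this fact together with two standard ones. Up to constants, our Lemmas~\ref{lem:sampling} and~\ref{lem:noise} also follow from the inequalities of Minsker \cite{Mi} and of Pinelis and Sakhanenko \cite{PS}. Our contribution is their direct proof. There are routes to matrix concentration that avoid Lieb's theorem, through the Golden--Thompson inequality \cite{AW,Ol10} or exchangeable pairs \cite{MJCFT}, but they still need trace inequalities for matrix functions. The operator method does give more in two respects. It extends to other spectral algorithms \cite{ZLL}, which we do not treat, and its finite sample bound separates $\sigma$ from $L$, whereas ours involves their maximum.

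\textbf{Empirical process techniques.} Steinwart, Hush, and Scovel \cite{SHS} used an embedding property to obtain $L_2$-rates for the clipped predictor. Starting from the optimality of the estimator is classical in this line of work, see \cite{vdG}. It is also well known that least-squares needs only a lower bound on the empirical norm, see e.g.\ \cite{Ol16}. The $\lambda$-dependent inner product and its reproducing kernel are standard tools for smoothing splines, see e.g.\ \cite{SC}.

\textbf{Elementary techniques.} The argument of Mourtada and Rosasco \cite{MR}, based on exchangeability and operator convexity, is closest to ours in spirit. It is stated for $\fP\in H$ and bounds the expected $L_2$-error. The bound carries factors $1+R^2/(n\lambda)$, where $R^2$ bounds the kernel. These diverge for the sequences of Theorem~\ref{thm:main} whenever $\max\{\alpha,\beta+p\}<1$, which is exactly when \eqref{EMB} improves the polynomial rate.

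Our proof of Lemma~\ref{lem:sampling} uses a triangle of operators $R_{i,\ell}$ whose first column is familiar. For projections and $q=1$, inequality \eqref{eq:energy} is Sen's lemma \cite[Lemma~2]{Se}, which underlies the quantum union bound. For $\ell=1$, the induction behind \eqref{eq:moment} is the analysis of the randomized Kaczmarz method by Strohmer and Vershynin \cite{SV}. The idea of studying a sum through ordered products was suggested by Gross's golfing scheme \cite{Gr} and by the multivariate trace inequalities of \cite{SBT}. The first column alone would lose an unbounded factor in Lemma~\ref{lem:sampling}. Averaging over many columns removes this loss, and we are not aware of an earlier use of this device.

\section{Proofs}\label{sec:proof}

We assume \eqref{EMB}, fix $0<\lambda\le1$, and set
\[
\kappa:=(1+A^2)\lambda^{-\alpha}.
\]
On $H$ we consider the two norms
\[
\|f\|^2:=\|f\|_{L_2(\nu)}^2+\lambda\|f\|_H^2,\qquad
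\|f\|_D^2:=\|f\|_{L_2(\delta)}^2+\lambda\|f\|_H^2 .
\]
Adjoints, and inner products without a subscript, refer to $\|\cdot\|$. This Hilbert norm is equivalent to $\|\cdot\|_H$, so for each $x\in X$ there is an $h_x\in H$ with
\[
f(x)=\langle f,h_x\rangle\qquad\text{for all }f\in H.
\]
Since $H$ is separable and consists of measurable functions, $x\mapsto h_x$ is measurable, and hence so are the random variables below.

\subsection{Some Bounds}

The first lemma expresses the assumptions on $H$ in terms of the new norm.

\begin{lem}\label{lem:norm}
The following statements hold.
\begin{enumerate}
\item $\|f\|_\gamma\le\lambda^{-\gamma/2}\|f\|$ for all $f\in H$ and $0\le\gamma\le1$.
\item $\|h_x\|^2\le A^2\lambda^{-\alpha}$ for $\nu$-almost all $x$, and $\int\|h_x\|^2\dd\nu(x)=\cN(\lambda)$.
\item Under \eqref{EVD} we have $\cN(\lambda)\le C'\lambda^{-p}$, where $C'$ depends only on $A$, $C$, and $p$.
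\end{enumerate}
\end{lem}

\begin{proof}
(i) By $t^\gamma\le1+t$ and \eqref{eq:spectral}, we have $\lambda^\gamma\|f\|_\gamma^2\le\sum_j(1+\lambda/\mu_j)\hat f_j^{\,2}\le\|f\|^2$.

(ii) By \eqref{EMB} and (i), each $f\in H$ satisfies $|\langle f,h_x\rangle|\le A\lambda^{-\alpha/2}\|f\|$ for almost all $x$. Applying this to a countable dense set of $f$ gives the first claim. The functions $(1+\lambda/\mu_j)^{-1/2}e_j$, together with an ONB of $H_0$, form an ONB of $(H,\|\cdot\|)$. Hence $\|h_x\|^2=\sum_j\frac{\mu_j}{\mu_j+\lambda}e_j^2(x)$ almost everywhere, and we integrate.

(iii) If $p<1$, then $\cN(\lambda)\le\int_0^\infty\min\{1,Ct^{-1/p}/\lambda\}\dd t=(C/\lambda)^p/(1-p)$. If $p=1$, then $\alpha=1$ and (ii) applies.
\end{proof}

Under \eqref{SRC} we expand $\fP=\sum_jc_je_j$ in $L_2(\nu)$ and truncate at $\lambda$:
\[
f_\lambda:=\sum_{j:\,\mu_j\ge\lambda}c_je_j,\qquad \rho:=\fP-f_\lambda .
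\]
The sum is finite because $\cN(\lambda)<\infty$, so $f_\lambda\in H$.

\begin{lem}\label{lem:cutoff}
Under \eqref{SRC} the following statements hold.
\begin{enumerate}
\item $\|\rho\|_s\le B\lambda^{(\beta-s)/2}$ for $0\le s\le\beta$, and $\|f_\lambda\|_s\le B\lambda^{(\beta-s)/2}$ for $s\ge\beta$.
\item $\lambda|\langle f_\lambda,f\rangle_H|\le B\lambda^{\beta/2}\|f\|$ for all $f\in H$.
\item If $\|\fP\|_{L_\infty(\nu)}\le B_\infty$, then $\|\rho\|_{L_\infty(\nu)}^2\le(B^2+B_\infty^2)\,\kappa\lambda^\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) In both cases $\mu_j^{-s}\le\lambda^{\beta-s}\mu_j^{-\beta}$ for every index $j$ that occurs.

(ii) By \eqref{eq:spectral}, $\langle f_\lambda,f\rangle_H=\sum_{\mu_j\ge\lambda}(c_j/\mu_j)\hat f_j$. Apply the Cauchy--Schwarz inequality and (i) with $s=2$.

(iii) Apply \eqref{EMB} and (i) to $\rho$ if $\alpha\le\beta$, and to $f_\lambda$ if $\alpha>\beta$. Since $\lambda\le1$, either way $\|\rho\|_{L_\infty(\nu)}\le(B_\infty+AB)\lambda^{(\beta-\alpha)/2}$. Finally, $(B_\infty+AB)^2\le(1+A^2)(B^2+B_\infty^2)$.
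\end{proof}

\subsection{A Sampling Inequality}

The next lemma is the core of the proof. It rests on the following convexity inequality. If $a$ is a self-adjoint operator with $0\preccurlyeq a\preccurlyeq\Id$, then for all vectors $u,v$,
\begin{equation}\label{eq:convex}
\|(\Id-a)u+av\|^2\le\|u\|^2-\langle au,u\rangle+\langle av,v\rangle .
\end{equation}
Indeed, the right side minus the left side equals $\langle(a-a^2)(u-v),u-v\rangle\ge0$.

\begin{lem}[Sampling Inequality]\label{lem:sampling}
With $\nu^n$-probability at least $1-5\cN(\lambda)e^{-n/(4\kappa)}$ we have
\[
\|f\|\le4\|f\|_D\qquad\text{for all }f\in H.
\]
\end{lem}

It helps to read the proof first with numbers $a_i\in\{0,1\}$ in place of the operators $a_i$. Then $R_{n,\ell}$ is the indicator of $\{\sum_ia_i<\ell\}$, inequality \eqref{eq:energy} says that $\min\{q,\sum_ia_i\}\le\sum_ia_i$, and \eqref{eq:moment} is a binomial tail bound.

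\begin{proof}
Define independent, identically distributed self-adjoint operators $a_1,\dots,a_n$ on $H$ by
\[
\langle a_if,g\rangle:=\kappa^{-1}\bigl(f(x_i)g(x_i)+\lambda\langle f,g\rangle_H\bigr).
\]
Lemma~\ref{lem:norm}(ii) and $A^2\lambda^{-\alpha}+1\le\kappa$ give $0\preccurlyeq a_i\preccurlyeq\Id$ almost surely. Moreover,
\begin{equation}\label{eq:mean}
\E\langle a_if,f\rangle=\frac1\kappa\|f\|^2,\qquad
\sum_{i=1}^n\langle a_if,f\rangle=\frac n\kappa\|f\|_D^2 .
\end{equation}
Consider the $2^i$ products $b_i\cdots b_1$ obtained by choosing $b_j=a_j$ or $b_j=\Id-a_j$ for each $j$. Let $R_{i,\ell}$ be the sum of those in which the first choice is made fewer than $\ell$ times. Then $R_{i,0}=0$ for $i\ge0$ and $R_{0,\ell}=\Id$ for $\ell\ge1$. Sorting the products by $b_i$ gives Pascal's rule
\begin{equation}\label{eq:pascal}
R_{i,\ell}=(\Id-a_i)R_{i-1,\ell}+a_iR_{i-1,\ell-1}\qquad(i,\ell\ge1).
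\end{equation}
We put $q:=\lceil n/(4\kappa)\rceil$.

\emph{Step 1: a telescoping sum.} For $f\in H$, the vectors $u_{i,\ell}:=f-R_{i,\ell}f$ also obey the recursion \eqref{eq:pascal}, with $u_{i,0}=f$ and with $u_{0,\ell}=0$ for $\ell\ge1$. By \eqref{eq:convex},
\[
\|u_{i,\ell}\|^2-\|u_{i-1,\ell}\|^2
\le\langle a_iu_{i-1,\ell-1},u_{i-1,\ell-1}\rangle-\langle a_iu_{i-1,\ell},u_{i-1,\ell}\rangle .
\]
We sum over $1\le i\le n$ and $1\le\ell\le q$. The left side telescopes in $i$ and the right side in $\ell$. Since $a_i\succcurlyeq0$, we obtain
\begin{equation}\label{eq:energy}
\sum_{\ell=1}^q\|f-R_{n,\ell}f\|^2\le\sum_{i=1}^n\langle a_if,f\rangle\le4q\|f\|_D^2
\qquad\text{for all }f\in H.
\end{equation}

\emph{Step 2: second moments.} Fix $f\in H$. Since $a_i$ is independent of the pair $(R_{i-1,\ell},R_{i-1,\ell-1})$, we get from \eqref{eq:convex}, \eqref{eq:mean}, and \eqref{eq:pascal} that
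\[
\E\|R_{i,\ell}f\|^2\le\Bigl(1-\frac1\kappa\Bigr)\E\|R_{i-1,\ell}f\|^2+\frac1\kappa\,\E\|R_{i-1,\ell-1}f\|^2 .
\]
Induction on $i$ yields $\E\|R_{i,\ell}f\|^2\le2^{\ell-1}\bigl(1-\frac1{2\kappa}\bigr)^i\|f\|^2$, the cases $i=0$ and $\ell=0$ being trivial. As $q-1\le n/(4\kappa)$, it follows that
\begin{equation}\label{eq:moment}
\E\|R_{n,\ell}f\|^2\le e^{-n/(4\kappa)}\|f\|^2\qquad(1\le\ell\le q).
\end{equation}
Taking the adjoint of $R_{n,\ell}$ reverses the order of $a_1,\dots,a_n$, which does not change their joint distribution. Hence \eqref{eq:moment} also holds for $R_{n,\ell}^*$.

\emph{Step 3: Markov's inequality.} By Step~2 and Lemma~\ref{lem:norm}(ii), the random variable
\[
Z:=\frac1q\sum_{\ell=1}^q\int_X\|R_{n,\ell}^*h_x\|^2\dd\nu(x)
\]
has mean at most $\cN(\lambda)e^{-n/(4\kappa)}$. Thus $Z\le1/5$ with the asserted probability. For all $f\in H$, $x\in X$, and $\ell$ we have
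\[
f(x)=(f-R_{n,\ell}f)(x)+\langle f,R_{n,\ell}^*h_x\rangle .
\]
We square, integrate over $x$, and average over $1\le\ell\le q$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, this gives
\[
\|f\|_{L_2(\nu)}^2\le8\|f\|_D^2+2Z\|f\|^2 .
\]
Adding $\lambda\|f\|_H^2\le\|f\|_D^2$, we find $(1-2Z)\|f\|^2\le9\|f\|_D^2$. If $Z\le1/5$, then $\|f\|^2\le15\|f\|_D^2$.
\end{proof}

\subsection{Upper Rates}

We now combine the sampling inequality with the optimality of $f_{D,\lambda}$.

\begin{thm}[Finite Sample Bound]\label{thm:finite}
Assume \eqref{EMB}, \eqref{SRC}, \eqref{MOM}, and $\|\fP\|_{L_\infty(\nu)}\le B_\infty$, and put $M:=\max\{\sigma,L\}$. Let $0<\lambda\le1$, $\tau\ge1$, and
\begin{equation}\label{eq:size}
n\ge4\kappa\bigl(\tau+\log(1+5\cN(\lambda))\bigr).
\end{equation}
Then, with $P^n$-probability at least $1-4e^{-\tau}$, we have for all $0\le\gamma\le\min\{1,\beta\}$
\[
\|f_{D,\lambda}-\fP\|_\gamma
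\le\lambda^{-\gamma/2}\Biggl((25B+4B_\infty)\lambda^{\beta/2}+64\,\tau M\sqrt{\frac{2\cN(\lambda)+1}{n}}\Biggr).
\]
\end{thm}

\begin{proof}
Let $\varepsilon_i:=y_i-\fP(x_i)$ and $\xi:=\frac1n\sum_i\varepsilon_ih_{x_i}$. Note that \eqref{eq:size} implies $\kappa\tau\le n$. Each of the following four statements fails with probability at most $e^{-\tau}$:
\begin{align}
\|f\|&\le4\|f\|_D\quad\text{for all }f\in H,\label{ev:1}\\
\|\rho\|_{L_2(\delta)}&\le(2B+B_\infty)\lambda^{\beta/2},\label{ev:2}\\
\textstyle\frac1n\sum_i\|h_{x_i}\|^2&\le2\cN(\lambda)+1,\label{ev:3}\\
\|\xi\|&\le\textstyle\frac{4\tau M}{n}\bigl(\sum_i\|h_{x_i}\|^2\bigr)^{1/2}.\label{ev:4}
\end{align}
For \eqref{ev:1} this is Lemma~\ref{lem:sampling}. For \eqref{ev:2} we apply Lemma~\ref{lem:chernoff} to $\rho^2(x_i)$; by Lemma~\ref{lem:cutoff}(i) and (iii), it gives $\|\rho\|_{L_2(\delta)}^2\le(3B^2+B_\infty^2)\lambda^\beta$. For \eqref{ev:3} we apply Lemma~\ref{lem:chernoff} to $\|h_{x_i}\|^2\le\kappa$. Finally, \eqref{ev:4} is Lemma~\ref{lem:noise}, applied conditionally on $x_1,\dots,x_n$.

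Suppose that all four statements hold, and let $u:=f_{D,\lambda}-f_\lambda$. At $f_{D,\lambda}$, the derivative of the objective in \eqref{eq:svm} in the direction $u$ vanishes:
\[
\lambda\langle f_\lambda+u,u\rangle_H=\frac1n\sum_{i=1}^n\bigl(\varepsilon_i+\rho(x_i)-u(x_i)\bigr)u(x_i).
\]
Rearranging and using Lemma~\ref{lem:cutoff}(ii), we get
\[
\|u\|_D^2=\langle\xi,u\rangle-\lambda\langle f_\lambda,u\rangle_H+\langle\rho,u\rangle_{L_2(\delta)}
\le\bigl(\|\xi\|+B\lambda^{\beta/2}\bigr)\|u\|+\|\rho\|_{L_2(\delta)}\|u\|_D .
\]
Two applications of \eqref{ev:1}, followed by \eqref{ev:2}--\eqref{ev:4}, now give
\begin{align*}
\|u\|\le4\|u\|_D
&\le16\|\xi\|+16B\lambda^{\beta/2}+4\|\rho\|_{L_2(\delta)}\\
&\le64\,\tau M\sqrt{\frac{2\cN(\lambda)+1}{n}}+(24B+4B_\infty)\lambda^{\beta/2}.
\end{align*}
It remains to note that $f_{D,\lambda}-\fP=u-\rho$, and that $\|u-\rho\|_\gamma\le\lambda^{-\gamma/2}(\|u\|+B\lambda^{\beta/2})$ by Lemmas~\ref{lem:norm}(i) and~\ref{lem:cutoff}(i).
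\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases there is a constant $c>0$ such that
\[
\lambda_n\to0,\qquad \frac{n\lambda_n^\alpha}{\log n}\to\infty,\qquad n\lambda_n^{\beta+p}\ge c\quad\text{for large }n.
\]
For $\lambda=\lambda_n$, Lemma~\ref{lem:norm}(ii) therefore gives $\cN(\lambda_n)\le\kappa=o(n/\log n)$. So \eqref{eq:size} holds for all large $n$. By Lemma~\ref{lem:norm}(iii) we also have, for large $n$,
\[
\frac{2\cN(\lambda_n)+1}{n}\le\frac{2C'+1}{n\lambda_n^p}\le\frac{2C'+1}{c}\,\lambda_n^\beta .
\]
Theorem~\ref{thm:finite} yields the assertion with $K:=\bigl(25B+4B_\infty+64M\sqrt{(2C'+1)/c}\,\bigr)^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:unbounded}]
If $\beta\ge\alpha$, the bound on $\fP$ is not needed in Lemma~\ref{lem:cutoff}(iii), and everything above holds with $B_\infty=0$. Let $\beta<\alpha$. Boundedness was used only for \eqref{ev:2}. Put $\theta:=\lambda(\kappa\tau/n)^{1/\alpha}\le\lambda$ and split $\rho=(f_\theta-f_\lambda)+(\fP-f_\theta)$. By Lemma~\ref{lem:cutoff}(i) and \eqref{EMB}, the square of the first term has mean at most $B^2\lambda^\beta$ and is almost surely bounded by $A^2B^2\theta^{\beta-\alpha}\le B^2\lambda^\beta n/\tau$. The square of the second term has mean at most $B^2\theta^\beta$. We apply Lemma~\ref{lem:chernoff} to the first and Markov's inequality to the second. This gives
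\[
\|\rho\|_{L_2(\delta)}\le(\sqrt3+1)B\lambda^{\beta/2}
\]
outside an event of probability at most $e^{-\tau}+(\theta/\lambda)^\beta$. Thus Theorem~\ref{thm:finite} holds with $B$ in place of $B_\infty$ and an additional failure probability $(\kappa\tau/n)^{\beta/\alpha}$. For $\lambda=\lambda_n$ this probability tends to zero, so it is absorbed by using $\tau+1\le2\tau$ in place of $\tau$.
\end{proof}

\appendix
\section{Two Elementary Tail Bounds}\label{sec:apx}

Both bounds are of a classical type. We prove them to keep the argument self-contained.

\begin{lem}\label{lem:chernoff}
Let $W_1,\dots,W_n$ be independent and identically distributed with values in $[0,b]$, where $b>0$. Then, for $\tau>0$, we have $\frac1n\sum_iW_i\le2\,\E W_1+b\tau/n$ with probability at least $1-e^{-\tau}$.
\end{lem}

\begin{proof}
Since $e^t\le1+2t$ on $[0,1]$, we have $\E\exp(\sum_iW_i/b)\le\exp(2n\,\E W_1/b)$. Apply Markov's inequality.
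\end{proof}

\begin{lem}\label{lem:noise}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent centered real random variables with $\E|\varepsilon_i|^m\le\frac12m!\,M^m$ for all $m\ge2$. Let $v_1,\dots,v_n$ be fixed vectors in a Hilbert space and $V:=\sum_i\|v_i\|^2$. Then, for $\tau\ge1$, we have $\|\sum_i\varepsilon_iv_i\|\le4\tau M\sqrt V$ with probability at least $1-e^{-\tau}$.
\end{lem}

\begin{proof}
We may assume $V>0$. Take an ONB $(\phi_j)$ of the span of the $v_i$ and put
\[
V_j:=\sum_i\langle v_i,\phi_j\rangle^2>0,\qquad
S_j:=\frac{\sum_i\varepsilon_i\langle v_i,\phi_j\rangle}{2M\sqrt{V_j}},\qquad
S:=\frac{\|\sum_i\varepsilon_iv_i\|}{2M\sqrt V}.
\]
For $|t|\le1/(2M)$ we have $\E e^{t\varepsilon_i}\le1+\frac12\sum_{m\ge2}|tM|^m\le e^{t^2M^2}$. By independence, $\E\cosh S_j\le e^{1/4}$. Now $S^2=\sum_j(V_j/V)S_j^2$ is a convex combination, and $s\mapsto\cosh\sqrt s=\sum_{m\ge0}s^m/(2m)!$ is convex on $[0,\infty)$. Hence $\E\cosh S\le e^{1/4}$. By Markov's inequality, the event $S>2\tau$ has probability at most $2e^{1/4}e^{-2\tau}\le e^{-\tau}$.
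\end{proof}

\end{document}
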